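\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\R}{\mathcal R}
\newcommand{\lw}{\mathrm{lw}}

\title{Certifying Residual Depth from a Single Layer:\\ Barriers and Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many residual layers can be stacked before overflow depends on the growth
exponent $q$ of the block. Gu, Tyrrell, Sahai, and Katsoulakis proved that the
reachable radius has a polynomial, exponential, or doubly exponential envelope
according as $q<1$, $q=1$, or $q>1$, and derived three corresponding depth
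laws. We give a shorter proof with the same hypotheses and constants. It uses
only the increment of the envelope over one layer. A lower bound on this
increment gives a barrier that no trajectory crosses. An upper bound shows that
a constant multiple of the envelope is a barrier from below, which proves
sharpness for $q<1$ and $q>1$ by one argument. The same rescaling shows that the
layerwise backward depth laws are attained by scalar networks, leading
constants included.
\end{abstract}

\section{Introduction}

A deep network is usable in floating-point arithmetic only if its states and
gradients stay below the largest representable number $M$. In a residual
network of depth $D$, with step $\Delta t>0$, parameters $\theta_k\in\Theta$,
and loss $G$, the states $X_k\in\mathbb R^N$ and costates $p_k$ obey
\begin{align}
X_{k+1}&=X_k+\Delta t\,v(X_k;\theta_k),\label{eq:residual}\\
p_k&=\bigl(I+\Delta t\,\nabla_xv(X_k;\theta_k)\bigr)^{\top}p_{k+1},
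\qquad p_D=\nabla G(X_D).\label{eq:adjoint}
\end{align}
Gu, Tyrrell, Sahai, and Katsoulakis \cite{gtsk} consider blocks of size
$O(\|x\|^q)$ with Jacobians of size $O(\|x\|^\sigma)$. Their main theorem
\cite[Theorem~3.2]{gtsk} is an explicit envelope $\|X_k\|\le\R_k$ whose growth
rate is attained. Inserting it into \eqref{eq:adjoint} produces the threshold
at $q=1$ shown in Tab.~\ref{tab:regimes}.

\begin{table}[h]
\centering
\caption{Orders of the envelope and of the certified depth for $\sigma>0$.}
\label{tab:regimes}
\begin{tabular}{@{}lccc@{}}
\toprule
 & $q<1$ & $q=1$ & $q>1$\\
\midrule
$\R_D$ & $D^{1/(1-q)}$ & $e^{\Theta(D)}$ & $e^{\Theta(q^D)}$\\
certified depth & $\log M/\log\log M$ & $\sqrt{\log M}$ & $\log_q\log M$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{From one increment to both bounds.}
Suppose an explicit sequence satisfies $B_{k+1}-B_k\asymp B_k^q$. If its
increments are at least as large as a block can produce, it stays above every
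trajectory. Replacing $B_k$ by $\lambda B_k$ multiplies the ratio
$(B_{k+1}-B_k)/B_k^q$ by $\lambda^{1-q}$. For $q\ne1$ this factor can be made as
small as we please, and the rescaled sequence can then be overtaken by an
actual trajectory. At $q=1$ rescaling has no effect, and none is needed,
because the envelope is exact.

\medskip
This note makes two contributions.
\begin{enumerate}
\item \textbf{One comparison proves the theorem and its sharpness.}
Each envelope is verified in a line, with no change of variables or truncation
along the trajectory (App.~\ref{app:forward}). One rescaling replaces the
separate sublinear and superlinear attainment arguments
(App.~\ref{app:attain}).
\item \textbf{The backward depth laws are attained.}
As a by-product, we obtain networks whose costates reach $M$ at the layerwise
certified depth, up to a factor $1+o(1)$ (Sec.~\ref{sec:optimal}). This
addition is not needed for the results of \cite{gtsk}.
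\end{enumerate}

\section{Related work}

\paragraph{The original argument.}
The only earlier proof of the full statement that we know is
\cite[App.~A.1]{gtsk}. It is elementary, and it transforms the unknown radii
$r_k=\|X_k\|$ until their recursion can be solved. For $q<1$ it telescopes
$r_k^{1-q}$ using a tangent inequality. For $q>1$ it passes to
$u_k=1+r_k/\rho$, then to $\log u_k$, and then shifts to solve an affine
recursion. In both cases an additive term in the growth bound calls for a
further recursion, for $\max(r_k,1)$. Attainment uses a second telescoping
estimate when $q<1$ and a separate lemma on doubly exponential growth
\cite[Lemma~B.2]{gtsk} when $q>1$. We need none of these auxiliary recursions.
We do take from \cite{gtsk} the formulas for the envelopes, the reduction to a
scalar inequality, the absorption of the identity term at the cost of a
factor $2$, the aligned example, and the product bound for costates.

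\paragraph{Comparison principles.}
Comparison with sub- and supersolutions is a textbook method for difference
inequalities \cite{agarwal}. The sublinear envelope is the Bihari bound
\cite{bihari}, and discrete bounds of this type are classical \cite{willett}.
Making a subsolution for a power nonlinearity by multiplying a fixed profile by
a constant is a standard device for elliptic equations; see, for example,
\cite{abc}. Our contribution is the use of these devices to shorten this
particular proof.

\paragraph{Doubly exponential recursions.}
Aho and Sloane \cite{aho} analyze such growth for quadratic recurrences.
Hutzenthaler, Jentzen, and Kloeden \cite{hjk} prove doubly exponential lower
bounds for Euler schemes with superlinear coefficients, by induction against an
explicit sequence. Our proofs invoke no result from the works cited here.

\section{Forward and backward certificates}

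We state the results of \cite[Sec.~3]{gtsk} that lead to
Tab.~\ref{tab:regimes}. All proofs are in App.~\ref{app:proofs}.

\subsection{Forward pass: the envelope and its attainment}

\begin{assumption}[Growth of the block]\label{ass:growth}
For some $q\ge0$, $c>0$, $b\ge0$, the bound $\|v(x;\theta)\|\le a(\|x\|)$ holds
on $\mathbb R^N\times\Theta$, where $a(r):=cr^q+b$.
\end{assumption}

Fix $r_0>0$, and write $\bar r_0=\max(r_0,1)$ and $\gamma=(c+b)\Delta t$. Let
$r_*=r_0$ if $b=0$ and $r_*=\bar r_0$ if $b>0$.

\begin{theorem}[Reachable radius; {\cite[Theorem~3.2]{gtsk}}]\label{thm:forward}
If Assumption~\ref{ass:growth} holds and $\|X_0\|\le r_0$, then
$\|X_k\|\le\R_k$ for all $k\ge0$, where $\R_k$ is the following finite,
increasing sequence:
\begin{enumerate}[label=\textnormal{(\roman*)},itemsep=1pt]
\item $q<1$: $\ \R_k=\bigl(\bar r_0^{\,1-q}+(1-q)\gamma k\bigr)^{1/(1-q)}$;
\item $q=1$: $\ \R_k=(1+c\Delta t)^k(r_0+b/c)-b/c$;
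\item $q>1$: $\ \R_k=\rho\exp(C_qq^k)$, with $\rho=\gamma^{-1/(q-1)}$ and
$C_q=\log\bigl(2^{1/(q-1)}(1+r_*/\rho)\bigr)$.
\end{enumerate}
\end{theorem}

The next statement supplies all the lower bounds for $q\ne1$.

\begin{proposition}[Attainment by rescaling]\label{prop:attain}
Let $q\ne1$, $\delta>0$, $x_0>0$, and $x_{k+1}\ge x_k+\delta x_k^q$ for all
$k\ge0$. Then there are $\lambda>0$ and an integer $K\ge0$ such that
$x_{K+k}\ge\lambda\R_k$ for all $k\ge0$.
\end{proposition}

Consider the aligned block $v(x)=a(\|x\|)\,x/\|x\|$, with $v(0)=0$, started at
$\|X_0\|=r_0$. Its radii satisfy $r_{k+1}=r_k+\Delta t\,a(r_k)$. At $q=1$ they
equal $\R_k$. Otherwise Proposition~\ref{prop:attain} with $\delta=c\Delta t$
gives
\[
\lambda\R_{D-K}\le\|X_D\|\le\R_D\qquad(D\ge K).
\]
Thus $\|X_D\|\asymp D^{1/(1-q)}$ for $q<1$, and
$\log\log\|X_D\|=D\log q+O(1)$ for $q>1$. These are the attainment claims of
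\cite[App.~A.1]{gtsk}.

\subsection{Backward pass: costates and depth laws}

Let each $v(\cdot;\theta)$ be $C^1$, and put
$L(R)=\sup\{\|\nabla_xv(x;\theta)\|_2:\|x\|\le R,\ \theta\in\Theta\}$. Let
$\Lip(G)>0$ bound $\|\nabla G\|$ on the reachable states. As in \cite{gtsk}, it
is held fixed in asymptotic statements.

\begin{theorem}[Costate certificate; {\cite[Theorem~3.3 and App.~A.2]{gtsk}}]
\label{thm:backward}
In the setting of Theorem~\ref{thm:forward}, for $0\le i\le D$,
\begin{equation}\label{eq:product}
\|p_i\|\le\Lip(G)\prod_{k=i}^{D-1}\bigl(1+\Delta t\,L(\R_k)\bigr)
\le\Lip(G)\bigl(1+\Delta t\,L(\R_D)\bigr)^{D-i}.
\end{equation}
In particular, all costates have norm below $M$ when
$L(\R_D)<\bigl((M/\Lip(G))^{1/D}-1\bigr)/\Delta t$.
\end{theorem}

Let $D_F$ be the largest $D$ with $\R_D<M$. Let $D_\nabla$ be the supremum of
the $D$ for which the last member of \eqref{eq:product}, at $i=0$, is below
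$M$. The middle member defines in the same way the \emph{layerwise} depth
$D_\nabla^{\lw}\ge D_\nabla$. Put $D_{\rm cert}=\min\{D_F,D_\nabla\}$ and
$D_{\rm cert}^{\lw}=\min\{D_F,D_\nabla^{\lw}\}$.

\begin{assumption}[Growth of the Jacobian]\label{ass:jac}
For some $\sigma,\ell_0,\ell_1\ge0$, we have $L(R)\le\ell_1R^\sigma+\ell_0$
whenever $R\ge1$.
\end{assumption}

Write $A=\log(1+\Delta t(\ell_0+\ell_1))$ and $\beta=\log(1+c\Delta t)$. For
$\sigma>0$ set
\[
d(M)=\frac{1-q}{\sigma}\,\frac{\log M}{\log\log M},\qquad
\sqrt{\frac{\log M}{\sigma\beta}},\qquad \log_q\log M
\]
for $q<1$, $q=1$, $q>1$, respectively. Let $d^{\lw}=\sqrt2\,d$ at $q=1$, and
$d^{\lw}=d$ otherwise.

\begin{theorem}[Depth laws; {\cite[Sec.~3 and Proposition~A.1]{gtsk}}]
\label{thm:depth}
Let Assumptions~\ref{ass:growth} and~\ref{ass:jac} hold, and let $M\to\infty$
with all other constants fixed.
\begin{enumerate}[label=\textnormal{(\roman*)},itemsep=1pt]
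\item For every $M>\R_0$, $D_F=\lceil T\rceil-1$, where in the three regimes
\[
T=\frac{M^{1-q}-\bar r_0^{\,1-q}}{(1-q)\gamma},\qquad
\frac1\beta\log\frac{M+b/c}{r_0+b/c},\qquad
\log_q\frac{\log(M/\rho)}{C_q}.
\]
\item If $\sigma=0$, then $D_\nabla\ge A^{-1}\log(M/\Lip(G))-1$, read as
$\infty$ when $A=0$.
\item If $\sigma>0$, then $D_{\rm cert}\ge(1-o(1))\,d(M)$ and
$D_{\rm cert}^{\lw}\ge(1-o(1))\,d^{\lw}(M)$. Both are asymptotic equalities if
$q>1$, or if $L(R)\asymp R^\sigma$ for large $R$. For $q>1$, moreover,
$D_{\rm cert}^{\lw}=\log_q\log M+O(1)$.
\end{enumerate}
\end{theorem}

\begin{remark}[The constant at $q=1$]
The value $\sqrt{2\log M/(\sigma\beta)}$ displayed for $D_\nabla$ in
\cite[Sec.~3.2]{gtsk} belongs to the layerwise bound, for which it is derived in
\cite[App.~A.2]{gtsk}. Theorem~\ref{thm:depth} covers both definitions.
\end{remark}

\section{From certified depth to actual overflow}\label{sec:optimal}

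For $\sigma>0$, the costate estimates of \cite{gtsk} are upper bounds, with the
comment that equality would need Jacobians aligned along the trajectory.
Proposition~\ref{prop:attain} lets us exhibit such trajectories throughout the
range $q\le\sigma+1$ singled out there. We perturb the aligned block by a small,
fast oscillation. A similar oscillation is used in \cite[App.~A.2]{gtsk} to show
that $q$ does not bound $\sigma$.

\begin{theorem}[Attained backward depth]\label{thm:optimal}
Let $\sigma>0$, $0\le q\le\sigma+1$, $b\ge0$, and $c,r_0,\Delta t>0$. There are
a smooth block on $\mathbb R$, with $\Theta=[0,2\pi]$, and parameters
$(\theta_k)_{k\ge0}$ with the following properties.
Assumption~\ref{ass:growth} holds, and Assumption~\ref{ass:jac} holds for
suitable $\ell_0,\ell_1$. For $X_0=r_0$, $G(x)=x$, and any fixed $t>1$, the
network of depth $\lceil t\,d^{\lw}(M)\rceil$ has $p_0>M$ for all large $M$.
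\end{theorem}

\section{Conclusion and Discussion}

The reachable-radius theorem and its sharpness follow from the two sides of the
estimate $B_{k+1}-B_k\asymp B_k^q$. The factor $\lambda^{1-q}$ also explains why
the coefficient $c$ enters $d(M)$ only at $q=1$: at any other exponent it can be
absorbed into the unit in which the state is measured. These are worst-case
statements about a class of blocks, and a trained network may stay far below
them. The exponent arithmetic and the maximum principle of \cite{gtsk} are
separate results, which we neither use nor reprove.

\appendix
\section{Forward and Backward Certificates: Proofs}\label{app:proofs}

For a nondecreasing function $f$ on $[0,\infty)$ and nonnegative sequences
$y_k,z_k$,
\begin{equation}\label{eq:compare}
y_0\le z_0,\quad y_{k+1}\le f(y_k),\quad f(z_k)\le z_{k+1}\ \text{ for all }k
\quad\Longrightarrow\quad y_k\le z_k\ \text{ for all }k.
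\end{equation}
The induction step is $y_{k+1}\le f(y_k)\le f(z_k)\le z_{k+1}$.

\subsection{Proof of Theorem~\ref{thm:forward}}\label{app:forward}

\emph{Step 1 (the barrier).} Put $B_k=\R_k$ for $q\le1$ and
$B_k=2^{-1/(q-1)}\R_k\le\R_k$ for $q>1$. This sequence increases from
$B_0=\bar r_0$, $r_0$, or $\rho+r_*$ in the three regimes. By the triangle
inequality and \eqref{eq:compare} with $f(r)=r+\Delta t\,a(r)$, it suffices to
check
\[
B_{k+1}-B_k\ge\Delta t\,(cB_k^q+b).
\]
At $q=1$ this is an identity. For $q\ne1$ the right side is at most
$\gamma B_k^q$, since $b=0$ or $B_k\ge1$.

\emph{Step 2 (its increment).} For $q<1$, the formula for $B_s$ at real $s\ge0$
has derivative $\gamma B_s^q$, so
\begin{equation}\label{eq:sub}
B_{k+1}-B_k=\int_k^{k+1}\gamma B_s^q\,ds\ \ge\ \gamma B_k^q.
\end{equation}
For $q>1$, the identity $\R_{k+1}/\rho=(\R_k/\rho)^q$ reads
$B_{k+1}=2\gamma B_k^q$, and $B_k\ge\rho$ reads $B_k\le\gamma B_k^q$, so
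\begin{equation}\label{eq:super}
B_{k+1}-B_k=2\gamma B_k^q-B_k\ \ge\ \gamma B_k^q.
\end{equation}
This proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:attain}}\label{app:attain}

The equalities in \eqref{eq:sub} and \eqref{eq:super} show that
$\R_{k+1}-\R_k\le\Gamma\R_k^q$ for a constant $\Gamma>0$; in \eqref{eq:sub} we
use $B_{k+1}/B_k\to1$. Since $q\ne1$, there is $\lambda>0$ with
$\Gamma\lambda^{1-q}=\delta$. Then
\[
\lambda\R_{k+1}\le\lambda\R_k+\delta(\lambda\R_k)^q.
\]
Each increment of $x_k$ is at least $\delta x_0^q$, so $x_K\ge\lambda\R_0$ for
some $K$. Apply \eqref{eq:compare} with $f(r)=r+\delta r^q$,
$y_k=\lambda\R_k$, and $z_k=x_{K+k}$. \qed

\subsection{Proofs of Theorems~\ref{thm:backward} and~\ref{thm:depth}}
\label{app:depth}

\emph{Step 1 (costates).} By Theorem~\ref{thm:forward}, the matrix in
\eqref{eq:adjoint} has norm at most $1+\Delta t\,L(\R_k)$. These numbers are at
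least $1$ and nondecreasing in $k$. Multiplying them proves
Theorem~\ref{thm:backward}.

\emph{Step 2 (parts (i) and (ii)).} The number $T$ solves $\R_T=M$, and $\R_s$
is strictly increasing in real $s$, which gives (i). Since $L$ is
nondecreasing, Assumption~\ref{ass:jac} gives
\[
w_k:=\log\bigl(1+\Delta t\,L(\R_k)\bigr)\le W_k:=A+\sigma\log\max(\R_k,1).
\]
The depths $D_\nabla$ and $D_\nabla^{\lw}$ are defined by requiring $Dw_D$ and
$\sum_{k<D}w_k$, respectively, to be below $\log(M/\Lip(G))$. For $\sigma=0$ we
have $W_k=A$, which gives (ii).

\emph{Step 3 (part (iii)).} For $\sigma>0$, the formulas for $\R_k$ give the
following asymptotic equivalents as $D\to\infty$:
\[
\begin{array}{c|ccc}
 & q<1 & q=1 & q>1\\ \hline
W_D & \frac{\sigma}{1-q}\log D & \sigma\beta D & \sigma C_qq^D\\[3pt]
\sum_{k<D}W_k & \frac{\sigma}{1-q}D\log D & \frac12\sigma\beta D^2
 & \frac{\sigma C_q}{q-1}\,q^D
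\end{array}
\]
Fix $t>0$. Evaluate $DW_D$ at $D=t\,d(M)+O(1)$, or $\sum_{k<D}W_k$ at
$D=t\,d^{\lw}(M)+O(1)$. In either case the result, in the three regimes, is
\begin{equation}\label{eq:cost}
(t+o(1))\log M,\qquad (t^2+o(1))\log M,\qquad (\log M)^{t+o(1)}.
\end{equation}
Taking $t<1$ gives the lower bounds for $D_\nabla$ and $D_\nabla^{\lw}$. If
$L(R)\asymp R^\sigma$, then $w_k\sim W_k$, and taking $t>1$ gives matching upper
bounds. By (i), $D_F/d(M)\to\infty$ for $q\le1$, while
$D_F=\log_q\log M+O(1)$ for $q>1$. Taking the minimum with $D_F$ therefore
preserves the lower bounds, and for $q>1$ it supplies the upper bounds. Finally,
for $q>1$ the estimate $\sum_{k<D}W_k=O(q^D)$ gives
$D_\nabla^{\lw}\ge\log_q\log M-O(1)$. \qed

\section{The backward depth laws are attained}

We prove Theorem~\ref{thm:optimal}.

\emph{Step 1 (the block).} Let $\eta=a(r_0/2)/2$. Choose a smooth
$\chi:\mathbb R\to[0,1]$ that vanishes for $x\le r_0/2$ and equals $1$ for
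$x\ge r_0$. Set $v=0$ for $x\le r_0/2$, and otherwise
\[
v(x;\theta)=\chi(x)\bigl[a(x)-\eta+\eta\sin(x^{\sigma+1}-\theta)\bigr].
\]
The bracket lies in $[0,a(x)]$, so Assumption~\ref{ass:growth} holds. For
$x\ge r_0$,
\[
\partial_xv(x;\theta)=cq\,x^{q-1}+\eta(\sigma+1)x^\sigma\cos(x^{\sigma+1}-\theta).
\]
This is $O(x^\sigma)$ uniformly in $\theta$, because $q-1\le\sigma$. For
$x\le r_0$ the derivative is uniformly bounded. Hence
Assumption~\ref{ass:jac} holds.

\emph{Step 2 (the trajectory).} Choose $\theta_k\equiv X_k^{\sigma+1}$ modulo
$2\pi$, successively in $k$. Then $X_k\ge r_0$ for all $k$, and
\[
X_{k+1}=X_k+\Delta t\bigl(a(X_k)-\eta\bigr)\ge X_k+\tfrac12c\Delta t\,X_k^q,
\qquad \partial_xv(X_k;\theta_k)\ge\eta X_k^\sigma.
\]
It follows that $X_{K+k}\ge\lambda\R_k$ for some $\lambda>0$, some $K$, and all
$k$. For $q\ne1$ this is Proposition~\ref{prop:attain}. For $q=1$, the sequence
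$X_k+(b-\eta)/c$ is positive and geometric with ratio $1+c\Delta t$, so
$X_k/\R_k$ has a positive limit and we may take $K=0$.

\emph{Step 3 (the costate).} Since $p_D=1$, \eqref{eq:adjoint} gives
\[
\log p_0\ge\sum_{k<D}\log\bigl(\Delta t\,\eta X_k^\sigma\bigr)
\ge\sigma\sum_{k<D-K}\log\R_k-O(D)
=(1+o(1))\sum_{k<D-K}W_k,
\]
where the last step uses $W_k\to\infty$. At $D=\lceil t\,d^{\lw}(M)\rceil$ with
$t>1$, \eqref{eq:cost} shows that this exceeds $\log M$ for all large $M$. \qed

\end{document}
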